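\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\def \C {\mathfrak{C}}
\def \K {\mathcal{K}}
\def \F {\mathcal{F}}
\newcommand{\dn}{{\downarrow}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{The core of $k$-monotone games\\ on the lattice of embedded subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By a theorem of Shapley, a supermodular cooperative game has a nonempty core,
which contains its Shapley value. We ask which order of monotonicity gives the
same conclusions for games in partition function form with $n\geq3$ players, seen
as functions on Grabisch's lattice of embedded subsets. The core is the
optimistic one: no coalition can object, however the other players are
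partitioned. We prove that $k$-monotonicity guarantees a nonempty core if and
only if $k\geq n$, whatever the sign of the externalities. For $n\geq5$, it
guarantees that the Myerson value is in the core if and only if $k\geq 2^{n-1}$,
and no linear value does with a smaller $k$. For games which are monotone and
$k$-monotone, we find exactly the largest fraction $\alpha\leq1$ of its worth
which can be guaranteed to every coalition. It is $\min(1,k/n)$ in general, and
for linear values it is the largest $\alpha\le1$ such that
$1+\sum_{t=1}^n\binom nt\max(\alpha-t/n,0)\leq k$.
\end{abstract}

\section{Introduction}
Supermodularity is the best known sufficient condition for stability in
cooperative game theory. If a game on the Boolean lattice $2^N$ is supermodular
(that is, 2-monotone), then its core is nonempty, and a fixed linear formula, the
Shapley value, selects a point in it \cite{sha71}. Higher orders of monotonicity
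are not needed for either conclusion.

In a game in partition function form \cite{thlu63}, the worth $v(S,\pi)$ of a
coalition $S$ depends on the partition $\pi$ of which it is a block. Grabisch
\cite{gra10} ordered the pairs $(S,\pi)$ into a lattice, the \emph{lattice of
embedded subsets}, and defined $k$-monotone games on it. He mentioned the core of
convex games among his motivations, but did not study it. It is natural to ask
what becomes of Shapley's theorem on this lattice: \emph{how large must $k$ be for
$k$-monotonicity to ensure a nonempty core, and how large for a linear value to
select a point of the core?} We take the most demanding notion of core, usually
called the \emph{optimistic core}, where $S$ must receive at least $v(S,\pi)$ for
every $\pi$.

Several authors have studied convexity in the presence of externalities. Hafalir
\cite{haf07} imposes the supermodular inequality on certain pairs of embedded
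subsets, and obtains a nonempty core when a deviating coalition expects the others
to split into singletons. Alonso-Meijide et al.\ \cite{alo21,alo22} use another
order, and show that some extensions of the Shapley value lie in the cores of
associated classical games. Their convex games can only have negative
externalities, so that facing singletons is already the best case for a coalition.
Abe and Funaki \cite{abfu17} characterize nonemptiness of cores by balancedness
conditions. Rossi \cite{ros16,ros18} enlarges the lattice to a geometric one, and
observes that supermodularity does not ensure nonemptiness of a core in which
payoffs go to the atoms of that lattice rather than to the players. To our
knowledge, the role of the order $k$ has not been investigated. We obtain the
following results, for $n\geq3$ players.
\begin{enumerate}
\item Every $n$-monotone game has a nonempty core, and $n$ cannot be lowered.
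  Externalities may be positive, negative or mixed. For $k\leq n$, in a
  nonnegative $k$-monotone game every coalition can be given the fraction $k/n$ of
  its worth, and this is best possible (Section~\ref{sec:core}). The proof rests
  on a property of $k$-monotone functions valid in any finite lattice
  (Section~\ref{sec:mon}).
\item For $n\geq5$, the value of Myerson \cite{mye77} belongs to the core of every
  $2^{n-1}$-monotone game (Section~\ref{sec:mye}). For monotone games this holds
  for all $n\geq3$. No linear value has this property for a smaller order, even on
  monotone games (Section~\ref{sec:lin}).
\item For every $n$ and $k$, we compute the best fraction which a linear value can
  guarantee to all coalitions in all monotone $k$-monotone games, and we exhibit an
  optimal value (Section~\ref{sec:lin}). For $k=n\geq5$ this fraction is less than
  $4/n$, although the core is never empty.
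\end{enumerate}

\section{Background on embedded subsets}\label{sec:back}
Throughout, $N=\{1,\ldots,n\}$ with $n\geq3$. The cardinalities of $S,T,H\subseteq
N$ are $s,t,h$, and $r^+:=\max(r,0)$. An \emph{embedded subset} is a pair
$S\pi=(S,\pi)$, where $\pi$ is a partition of $N$ and $S$ is a block of $\pi$. We
write $S\pi\leq S'\pi'$ if $S\subseteq S'$ and $\pi$ refines $\pi'$. Adding a least
element $\bot$ to the set $\C(n)$ of embedded subsets gives a lattice
$\C(n)_\bot$, with greatest element $\top=N\{N\}$. We denote by $\pi^\bot$ the
partition into singletons, and by $\pi_S^\bot$ the partition made of $S$ and
singletons.

We need the following facts, which are in \cite[Prop.~2]{gra10} or follow at once
from the definition.
\begin{enumerate}
\item The atoms are the elements $(\{i\},\pi^\bot)$, and their supremum is $\top$.
  Every element has a complement.
\item The co-atoms are the $2^n-2$ elements $c_S:=(S,\{S,N\setminus S\})$,
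  $\emptyset\neq S\neq N$. We have $T\rho\leq c_S$ if and only if $S$ is a union of
  blocks of $\rho$, one of which is $T$. Every element other than $\top$ is an
  infimum of co-atoms.
\item If $T\rho$ is not an atom, the elements it covers are obtained by splitting
  one block in two. Their number is
  \begin{equation}\label{eq:covers}
  2^t-2+\sum_{B\in\rho,\,B\neq T}\big(2^{|B|-1}-1\big).
  \end{equation}
\end{enumerate}

Let $L$ be a finite lattice and $f:L\to\mathbb{R}$. We put $\dn x:=\{y\mid y\leq
x\}$ (a \emph{principal ideal}). The \emph{M\"obius transform} of $f$ is the
function $m$ such that $f(x)=m(\dn x)$ for all $x$, where $m(A):=\sum_{y\in
A}m(y)$. Given $x_1,\ldots,x_k\in L$ and $\emptyset\neq J\subseteq
[k]:=\{1,\ldots,k\}$, we put $x_J:=\bigwedge_{j\in J}x_j$. For $k\geq2$, the
function $f$ is \emph{$k$-monotone} if
\[
f(x_1\vee\cdots\vee x_k)\geq\sum_{\emptyset\neq J\subseteq[k]}(-1)^{|J|+1}f(x_J)
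\]
for all $x_1,\ldots,x_k$, not necessarily distinct. It is \emph{$\infty$-monotone}
if this holds for every $k$. By inclusion--exclusion, the right-hand side is
$m(\dn x_1\cup\cdots\cup\dn x_k)$. Hence $f$ is $k$-monotone if and only if
\begin{equation}\label{eq:kmon}
m(D)\leq f\Big(\bigvee D\Big)
\end{equation}
whenever $D$ is a nonempty union of at most $k$ principal ideals.

A \emph{game} is a function $v:\C(n)_\bot\to\mathbb{R}$ with $v(\bot)=0$, and a
\emph{capacity} is a monotone game. In a capacity, a merger of outsiders never
harms a coalition. For $x\neq\bot$, the \emph{unanimity game} $u_x$ is the
indicator function of $\{y\mid y\geq x\}$; it is an $\infty$-monotone capacity. We
have $v=\sum_{x\neq\bot} m(x)u_x$, and $m(x)$ is called the \emph{dividend} of $x$.
For $\xi\in\mathbb{R}^n$ we write $\xi(S):=\sum_{i\in S}\xi_i$.

\begin{definition}
Let $v$ be a game and $0<\alpha\leq1$.
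\begin{enumerate}
\item A vector $\xi\in\mathbb{R}^n$ is \emph{$\alpha$-stable} if $\xi(N)=v(\top)$
  and $\xi(S)\geq\alpha v(S\pi)$ for all $S\pi\in\C(n)$.
\item The \emph{core} of $v$ is the set of 1-stable vectors.
\item A \emph{linear value} is a linear mapping from the space of games to
  $\mathbb{R}^n$.
\end{enumerate}
\end{definition}

\section{$k$-monotone functions on $\C(n)_\bot$}\label{sec:mon}
Inequality (\ref{eq:kmon}) concerns $k$ elements at a time. We show that it extends
to any family of infima of $k$ given elements, although such a family may have
exponentially many members. Neither distributivity nor monotonicity is assumed.

\begin{proposition}\label{prop:meets}
Let $f$ be a $k$-monotone function on a finite lattice $L$, and let
$x_1,\ldots,x_k\in L$. Then (\ref{eq:kmon}) holds for every nonempty union $D$ of
ideals of the form $\dn x_J$, $\emptyset\neq J\subseteq[k]$.
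\end{proposition}
\begin{proof}
For $J\subseteq[k]$, let $C_J$ be the set of $y\in L$ such that $\{j\mid y\leq
x_j\}=J$. These classes partition $L$. Call a nonempty downset $D$ \emph{regular} if
$D\cap C_\emptyset=\emptyset$ and each $D\cap C_J$ is empty or has a greatest
element. The set $D$ of the statement is regular: it is a union of classes $C_J$
with $J\neq\emptyset$, and such a class, if nonempty, has greatest element $x_J$.
We prove (\ref{eq:kmon}) for all regular $D$, by decreasing induction on $|D|$. Put
$D_J:=D\cap\dn x_J$ for $J\neq\emptyset$.

If every $D_J$ is a principal ideal, then $D=D_{\{1\}}\cup\cdots\cup D_{\{k\}}$ is a
union of $k$ principal ideals, and (\ref{eq:kmon}) holds.

Otherwise, take $J\neq\emptyset$ maximal such that $D_J$ is not principal. Since
\[
D_J=(D\cap C_J)\cup\bigcup_{j\notin J}D_{J\cup\{j\}},
\]
the downset $D_J$ is a union of at most $1+k-|J|\leq k$ principal ideals. Put
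$z:=\bigvee D_J$ and $D':=D\cup\dn z$. Then $z\leq x_J$, $z\notin D$ and $D\cap\dn
z=D_J$. By $k$-monotonicity,
\[
m(D')-m(D)=f(z)-m(D_J)\geq0 .
\]
Moreover $\bigvee D'=\bigvee D$, so it is enough to check that $D'$ is regular. If
$I\not\supseteq J$, then $C_I$ does not meet $\dn x_J$, so $D'\cap C_I=D\cap C_I$.
If $I\supseteq J$, then $C_I\subseteq\dn x_J$, so $D'\cap C_I=\dn z\cap C_I$. If this
set contains some $y$, then $y\leq z\wedge x_I\leq x_I$. Hence $z\wedge x_I$ belongs
to it, and is its greatest element.
\end{proof}

All our negative results come from the following games.

\begin{proposition}\label{prop:test}
Let $k\geq2$, and let $A\subseteq\C(n)\setminus\{\top\}$ be such that any two
distinct elements of $A$ have supremum $\top$. Then
\[
v_A:=\sum_{x\in A}u_x+(k-|A|)u_\top
\]
is a $k$-monotone capacity, with $v_A(\top)=k$ and $v_A(x)=1$ for $x\in A$.
\end{proposition}
\begin{proof}
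An element $y\neq\top$ lies above at most one element of $A$. Thus
$v_A(y)\in\{0,1\}$, and $v_A$ is monotone. Let $D$ be a union of at most $k$
principal ideals. If $\top\in D$, then (\ref{eq:kmon}) is an equality. If $\bigvee
D\neq\top$, it holds because $m\geq0$ outside $\top$. In the remaining case,
$m(D)=|A\cap D|\leq k=v_A(\top)$.
\end{proof}

Barth\'elemy \cite{bar00} proved that a monotone $(|L|-2)$-monotone function is
$\infty$-monotone. On $\C(n)_\bot$ we can give the exact order.

\begin{corollary}\label{cor:infty}
Every $k$-monotone game is $\infty$-monotone if and only if $k\geq2^n-2$.
\end{corollary}
\begin{proof}
For sufficiency, apply Proposition~\ref{prop:meets} to the co-atoms: every nonempty
downset not containing $\top$ is of the required form. Conversely, (\ref{eq:kmon})
for $D=\C(n)_\bot\setminus\{\top\}$ says that $m(\top)\geq0$. This fails for $v_A$
when $A$ is the set of all co-atoms and $k<2^n-2$.
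\end{proof}

The same choice of $D$ shows that the function of \cite[Example~2]{gra10}, which
has $m(\top)<0$, is not 6-monotone, contrary to what is stated there. Indeed,
$\infty$-monotone capacities have nonnegative dividends on any finite lattice (see
Machida \cite{mac11}).

\section{The core of $k$-monotone games}\label{sec:core}
The elements $(S,\pi_S^\bot)$, together with $\bot$, form a sublattice isomorphic
to $2^N$. Therefore, if a coalition could only face singletons, $k=2$ would suffice
by Shapley's theorem. For the core as defined above, the answer is different.

\begin{proposition}\label{prop:core}
Let $2\leq k\leq n$.
\begin{enumerate}
\item Every $n$-monotone game has a nonempty core.
\item Every nonnegative $k$-monotone game has a $(k/n)$-stable vector.
\item There is a $k$-monotone capacity which has no $\alpha$-stable vector for any
  $\alpha>k/n$. In particular its core is empty if $k<n$.
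\end{enumerate}
\end{proposition}
\begin{proof}
Let $v$ be $k$-monotone, with $k=n$ in case (i). As in the Bondareva--Shapley
theorem \cite{bon63,sha67}, let $\Lambda$ be the minimum of $\xi(N)$ subject to
$\xi(S)\geq v(S\pi)$ for all $S\pi\in\C(n)$. Clearly $\Lambda\geq v(\top)$. The dual
program has $n$ equality constraints. Hence a basic optimal solution gives elements
$x_j=S_j\pi_j$ and weights $\lambda_j>0$, $j\in[l]$, with $l\leq n$ and
\[
\Lambda=\sum_{j=1}^l\lambda_jv(x_j),\qquad
\sum_{j\mid i\in S_j}\lambda_j=1\quad(i\in N).
\]
For a nonempty $K\subseteq[l]$ with $|K|\leq k$, put $F(\bot):=0$ and
\[
F(y):=1-\sum_{j\in K\mid y\leq x_j}\lambda_j\qquad(y\neq\bot).
\]
If $y=T\rho$ and $i\in T$, then $y\leq x_j$ implies $i\in S_j$. Therefore $0\leq
F\leq1$. For $0\leq\tau<1$, the set $D_\tau:=\{y\mid F(y)\leq\tau\}$ is the union of
$\{\bot\}$ and of the ideals $\dn x_J$ such that $J\subseteq K$ and $\sum_{j\in
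J}\lambda_j\geq1-\tau$. By Proposition~\ref{prop:meets} (or trivially, if
$D_\tau=\{\bot\}$), we have $m(D_\tau)\leq v(z_\tau)$, where $z_\tau:=\bigvee
D_\tau$. Consequently,
\begin{equation}\label{eq:layer}
v(\top)-\sum_{j\in K}\lambda_jv(x_j)=\sum_yF(y)m(y)
=\int_0^1\big(v(\top)-m(D_\tau)\big)d\tau
\geq\int_0^1\big(v(\top)-v(z_\tau)\big)d\tau .
\end{equation}

(i) Take $K=[l]$. Then $F$ vanishes on all atoms, so $z_\tau=\top$ for every $\tau$.
By (\ref{eq:layer}), $\Lambda=v(\top)$, and any optimal $\xi$ is in the core.

(ii) If $z'$ is a complement of $z$, then $v(z)\leq v(z)+v(z')\leq v(\top)$. So the
right-hand side of (\ref{eq:layer}) is nonnegative. Choosing for $K$ the indices of
the $\min(k,l)$ largest terms $\lambda_jv(x_j)$, we get $\Lambda\leq(n/k)v(\top)$.
Multiply an optimal $\xi$ by $k/n$, and give what remains of $v(\top)$ to any
player.

(iii) Take $v_A$ with $A=\{c_{\{1\}},\ldots,c_{\{n\}}\}$. An $\alpha$-stable vector
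satisfies $k=\xi(N)\geq n\alpha$.
\end{proof}

The order $n$ may be needed even if outsiders can do no more than form pairs.

\begin{example}
Let $n$ be an odd prime, and identify $N$ with $\mathbb{Z}/n\mathbb{Z}$. Let $\pi_i$
be the partition into the orbits of the reflection $r\mapsto2i-r$ (the classical
near-one-factorization of the complete graph). It consists of $\{i\}$ and of pairs.
Two distinct reflections generate a transitive group, so the elements
$(\{i\},\pi_i)$ have pairwise supremum $\top$. Let $A$ be the set of these $n$
elements, and $k=n-1$. In the $k$-monotone capacity $v_A$, each player can claim 1,
while only $n-1$ is available.
\end{example}

\section{The Myerson value on $\C(n)_\bot$}\label{sec:mye}
The value of Myerson \cite{mye77} is the linear value which shares each unanimity
game $u_{T\rho}$ equally among the members of $T$:
\[
\Phi_i(v):=\sum_{T\rho\in\C(n)\mid i\in T}\frac{m(T\rho)}{t}.
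\]
It is obviously in the core if all dividends are nonnegative. By
Corollary~\ref{cor:infty} and its proof, this is not ensured below the order
$2^n-2$, even for capacities. About half of this order turns out to be enough.

\begin{proposition}\label{prop:mye}
Let $n\geq5$. If $v$ is a $2^{n-1}$-monotone game, then $\Phi(v)$ belongs to the
core of $v$.
\end{proposition}
\begin{proof}
We use the shorthands $(i;jj'):=(\{i\},\pi^\bot_{\{j,j'\}})$ and
$(i;jj'l):=(\{i\},\pi^\bot_{\{j,j',l\}})$. Also, $(il;jj')$ is the set $\{i,l\}$
embedded in the partition made of $\{i,l\}$, $\{j,j'\}$ and singletons. Distinct
letters denote distinct players.

We first locate the negative dividends. By (\ref{eq:covers}), an element
$T\rho\neq\top$ covers at most $2^t-2+2^{n-t-1}-1\leq2^{n-1}-2$ elements. If it
covers at least two, then (\ref{eq:kmon}) applied to them gives $m(T\rho)\geq0$. So
a negative dividend can occur only at $\top$, at an atom, or at an element
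$e=(i;jj')$. For such an $e$ and $l\notin\{i,j,j'\}$, apply 2-monotonicity to the
pair $(l;jj')$, $(\{i,l\},\pi^\bot_{\{i,l\}})$, and then to the pair $(i;jl)$,
$(i;j'l)$. This gives
\begin{equation}\label{eq:comp}
m(il;jj')+m(e)\geq0,\qquad m(i;jj'l)+m(e)\geq0 .
\end{equation}

Clearly the coordinates of $\Phi(v)$ sum to $v(\top)$. Fix $S\pi\neq\top$, and for
$i\in S$ let
\[
U_i:=\{T\rho\in\C(n)\mid i\in T,\ T\rho\not\leq S\pi\}.
\]
Since $T\rho\leq S\pi$ implies $T\subseteq S$, we have
\begin{equation}\label{eq:excess}
\sum_{i\in S}\Phi_i(v)-v(S\pi)=\sum_{i\in S}\bigg[\frac{m(U_i)}{n}
+\sum_{T\rho\in U_i}\Big(\frac1t-\frac1n\Big)m(T\rho)\bigg].
\end{equation}
The complement of $U_i$ is the union of $\dn S\pi$ and of the $\dn c_T$,
$\emptyset\neq T\subseteq N\setminus\{i\}$. These are $2^{n-1}$ principal ideals,
and their union contains all atoms. Hence $m(U_i)\geq0$ by (\ref{eq:kmon}).

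In the inner sum of (\ref{eq:excess}), $\top$ has coefficient 0 and no atom occurs.
Thus the only negative terms come from elements $e=(i;jj')\in U_i$ with $m(e)<0$. As
$U_i$ is an upset, it contains with $e$ the $n-3$ elements $(il;jj')$ and the $n-3$
elements $(i;jj'l)$. For our fixed $i$, an element of the first kind is associated
with only one $e$, and an element of the second kind with at most three. By
(\ref{eq:comp}), the inner sum is at least
\[
\bigg[(n-3)\Big(\frac12-\frac1n\Big)+\frac{n-3}{3}\Big(1-\frac1n\Big)
-\Big(1-\frac1n\Big)\bigg]\sum_{e}|m(e)|,
\]
where $e$ runs over these elements. The bracket equals $1/3$ for $n=5$, and it is
clearly positive for $n\geq6$.
\end{proof}

Some restriction on $n$ is necessary. For $n=3$, the game $u_\top-u_{c_{\{1\}}}$ is
$\infty$-monotone, and $\Phi_1=-2/3$ is less than the worth 0 of
$(\{1\},\pi^\bot)$. The next section shows that no restriction is needed for
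capacities, and that the order $2^{n-1}$ is optimal.

\section{Linear values of $k$-monotone capacities}\label{sec:lin}
We now determine what a linear value can achieve at each order $k$. For $1\leq a\leq
n$, put
\[
\kappa_n(a):=1+\frac1n\sum_{t=1}^n\binom nt(a-t)^+ .
\]
This function is continuous and strictly increasing in $a$, with $\kappa_n(1)=1$,
$\kappa_n(2)=2$ and $\kappa_n(n)=2^{n-1}$. It is nondecreasing in $n$, because
$\frac1n\binom nt=\frac1t\binom{n-1}{t-1}$. Consequently,
\begin{equation}\label{eq:kappa}
\kappa_n(j)\geq\kappa_j(j)=2^{j-1}\qquad(j=1,\ldots,n).
\end{equation}
For $k\geq2$, let $\alpha_{n,k}$ be the solution $\alpha$ of
$\kappa_n(n\alpha)=\min(k,2^{n-1})$.

\begin{definition}
For $1/n\leq\alpha\leq1$, the linear value $\Phi^\alpha$ is defined on unanimity
games as follows. In $u_{T\rho}$, the members of $T$ share equally the amount
$\max(\alpha,t/n)$, and the other players share equally the rest of the unit.
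\end{definition}

Thus $\Phi^{1/n}$ is the equal division of $v(\top)$, and $\Phi^1$ is the Myerson
value.

\begin{proposition}\label{prop:lin}
Let $k\geq2$ and $1/n\leq\alpha\leq1$. There is a linear value which is
$\alpha$-stable for every $k$-monotone capacity if and only if
\[
k\ \geq\ \kappa_n(n\alpha)=1+\sum_{t=1}^n\binom nt\Big(\alpha-\frac tn\Big)^+,
\]
that is, if and only if $\alpha\leq\alpha_{n,k}$. In this case
$\Phi^{\alpha_{n,k}}$ is such a value.
\end{proposition}
\begin{proof}
In this proof, $S,T,H$ are nonempty proper subsets of $N$ unless otherwise stated.

\medskip\noindent\emph{Necessity.} Let $\varphi$ be such a value. Put
$w:=\varphi(u_\top)$ and $d^T:=\varphi(u_{c_T})-w$. Stability for unanimity games
gives
\[
w(N)=1,\qquad d^T(N)=0,\qquad d^T(T)\geq\alpha-w(T).
\]
For any set $A$ of co-atoms, $\varphi(v_A)=kw+\sum_{c_T\in A}d^T$. Put
$e_i^T:=\alpha-d_i^T$ if $T=\{i\}$, and $e^T_i:=-d_i^T$ otherwise. By
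Proposition~\ref{prop:test}, $\varphi(v_A)$ is $\alpha$-stable, and the constraint at
$c_{\{i\}}$ reads $kw_i\geq\sum_{c_T\in A}e_i^T$. Choosing the worst $A$ for each $i$
and summing over $i$, we obtain
\[
k\geq\sum_T\sum_{i\in N}(e_i^T)^+ .
\]
If $t=1$, the inner sum is at least $\sum_ie_i^T=\alpha$. If $t\geq2$, it is at least
$(\sum_{i\notin T}e_i^T)^+=(d^T(T))^+\geq(\alpha-w(T))^+$. The mean of $w(T)$ over
the sets of size $t$ is $t/n$. So, by convexity of $r\mapsto r^+$,
\[
k\geq n\alpha+\sum_{t=2}^{n-1}\binom nt\Big(\alpha-\frac tn\Big)^+=\kappa_n(n\alpha).
\]

\medskip\noindent\emph{Sufficiency.} Capacities are nonnegative, so we may assume
that $\alpha=\alpha_{n,k}$. We may also assume $k\leq2^{n-1}$. Put $a:=n\alpha$,
$b:=\lfloor a\rfloor$ and $\theta:=a-b$. Then $k=\kappa_n(a)$ and $2\leq b\leq n$,
and $k\geq2^{b-1}$ by (\ref{eq:kappa}). Let $v$ be a $k$-monotone capacity.

\medskip\noindent\emph{Step 1: a cone of nonnegative expressions.} We consider
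functions $F$ on $\C(n)$, and write $\langle F,m\rangle:=\sum_{y\in\C(n)}F(y)m(y)$.
Let $E_T$ be the indicator function of $\{y\mid y\leq c_T\}$. Let $\K_j$ be the
convex cone generated by the products of any number of factors $E_T$ and at most $j$
factors $1-E_H$, including the empty product 1. (Such products are familiar from the
relaxations of Sherali and Adams \cite{shad90}; here only the complemented factors
are counted.) Note that $E_S\K_j\subseteq\K_j$ and $(1-E_S)\K_j\subseteq\K_{j+1}$. We
claim that
\begin{equation}\label{eq:cone}
\langle F,m\rangle\geq0\qquad\text{for all }F\in\K_k .
\end{equation}
Indeed, for a generator $F$ of $\K_k$, let $x$ be the infimum of its elements $c_T$
($x=\top$ if there is none). Let $D$ be the union of $\{\bot\}$ and of its ideals
$\dn(x\wedge c_H)$. Then $\langle F,m\rangle=v(x)-m(D)\geq v(x)-v(\bigvee D)\geq0$.

Let $Z_T$ be the indicator function of the set of embedded subsets whose first
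component is $T$. Since $H\rho\leq c_H$ always holds, and $H\rho\leq c_T$ implies
$H\subseteq T$,
\begin{equation}\label{eq:Z}
Z_T=E_T\prod_{H\subsetneq T}(1-E_H)\in\K_{2^t-2}.
\end{equation}
In particular, $Z_T\in\K_{k-2}$ when $t<b$. For $1\leq t<n$, put
$p_t:=(a-t)^+/t$ and $q_t:=(a-t)^+/(n-t)$. The definition of $\Phi^\alpha$ can be
written as
\[
n\Phi_i^\alpha(v)=\langle G_i+P_i,m\rangle,\qquad
G_i:=1-\sum_{T\not\ni i}q_tZ_T,\qquad P_i:=\sum_{T\ni i}p_tZ_T .
\]

\medskip\noindent\emph{Step 2: $G_i\in\K_{k-1}$.} We have $0\leq q_t\leq1$ and
$\binom{n-1}{t}q_t=\frac1n\binom nt(a-t)^+$, so that $\sum_{T\not\ni i}q_t=k-1$. We
round these numbers by systematic sampling \cite{mad49}. Divide $[0,k-1)$ into
consecutive half-open intervals, one of length $q_t$ for each $T\not\ni i$, listing
the sets by nondecreasing size. Let $\omega$ be uniform on $[0,1)$, and let $\F$ be
the family of sets whose interval meets $\omega+\mathbb{Z}$. Then $|\F|=k-1$, and each
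$T\not\ni i$ belongs to $\F$ with probability $q_t$. Thus $G_i$ is a convex
combination of functions $1-\sum_{T\in\F}Z_T$, and it suffices to show that each of
them is in $\K_{k-1}$.

Evaluating both sides at an arbitrary embedded subset shows that
\[
1-\sum_{T\in\F}Z_T=\prod_{H\in\F}(1-E_H)
+\sum_{T\notin\F}Z_T\bigg(1-\prod_{H\in\F,\,H\supsetneq T}(1-E_H)\bigg).
\]
The first product is in $\K_{k-1}$. Consider $T\notin\F$, with strict supersets
$H_1,\ldots,H_d$ in $\F$, where $d\geq1$. Its term is
\[
Z_T\sum_{j=1}^dE_{H_j}\prod_{l<j}(1-E_{H_l})\in\K_{2^t+d-3}.
\]
Members of $\F$ have size less than $a$, so $t+1<a$. The intervals of the sets of
size at most $t$ therefore have total length
\[
\frac1n\sum_{h=1}^t\binom nh(a-h)\geq\kappa_n(t+1)-1\geq2^t-1,
\]
by (\ref{eq:kappa}). Hence at least $2^t-1$ members of $\F$ have size at most $t$. It
follows that $d\leq k-2^t$, and the term is in $\K_{k-1}$.

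\medskip\noindent\emph{Step 3: $P_i\in\K_{k-1}$, and if $b\leq n-2$, then also
$Q:=\sum_Tq_tZ_T\in\K_{k-1}$.} Since $Q=\sum_i\sum_{T\ni i}(q_t/t)Z_T$, we have to
show that $R:=\sum_{T\ni i}r_tZ_T$ is in $\K_{k-1}$ for $r_t=p_t$ and, if $b\leq n-2$,
for $r_t=q_t/t$. Only sets with $t<a$ occur in $R$. So the claim follows from
(\ref{eq:Z}) if $\theta=0$ or $k\geq2^b-1$. We may therefore assume that
\begin{equation}\label{eq:hard}
\theta>0,\qquad b\leq n-1,\qquad\kappa_n(b)<k\leq2^b-2 .
\end{equation}
For a set $T\ni i$ of size $b$, we have
\[
\sum_{i\in H\subseteq T}Z_H=E_T\prod_{H\subseteq T\setminus\{i\}}(1-E_H)
+\sum_{i\in H\subsetneq T}Z_H(1-E_T),
\]
because the first term on the right is the indicator function of $\{H\rho\leq
c_T\mid i\in H\}$. This term has $2^{b-1}-1\leq k-1$ complemented factors, and the
other terms are in $\K_{k-1}$ as well. Subtract from $R$ the sum of these functions
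over all such $T$, multiplied by $r_b$. What remains is a combination of the $Z_H$
with $h<b$, and its coefficients are nonnegative provided that
\begin{equation}\label{eq:need}
r_h\geq\binom{n-h}{b-h}r_b\qquad(1\leq h<b).
\end{equation}
So it is enough to prove (\ref{eq:need}).

If $b=n-1$, then $r_t=p_t$ and $a-h=n-1-h+\theta\geq(n-h)\theta$, which gives
(\ref{eq:need}). Suppose $b\leq n-2$. It suffices to treat $r_t=q_t/t$, since
$p_t=(n-t)q_t/t$ and $n-h>n-b$. By the binomial theorem,
\[
\kappa_n(b)\geq\kappa_{b+2}(b)=1+\frac{2^{b+1}(b-2)+4}{b+2},
\]
which is at least $2^b-2$ if $b=2$ or $b\geq6$. Moreover $\kappa_7(3)=6$,
$\kappa_7(4)=15$ and $\kappa_8(5)=153/4$. Thus (\ref{eq:hard}) leaves only four pairs
$(n,b)$. For each of them, the relation $k=\kappa_n(b)+\frac\theta
n\sum_{t=1}^b\binom nt\leq2^b-2$ bounds $\theta$. On the other hand, since $a-h\geq
b-h$, (\ref{eq:need}) holds as soon as
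\[
\theta\leq\theta^*:=\min_{1\leq h<b}\frac{b(n-b)(b-h)}{h(n-h)\binom{n-h}{b-h}} .
\]
The following table shows that this is always the case.
\begin{center}
\begin{tabular}{|c|cccc|}\hline
$(n,b)$ & $(5,3)$ & $(6,3)$ & $(6,4)$ & $(7,5)$\\ \hline
$\kappa_n(b)$ & $5$ & $11/2$ & $37/3$ & $29$\\
upper bound on $\theta$ & $1/5$ & $3/41$ & $5/28$ & $1/17$\\
$\theta^*$ & $1/3$ & $9/32$ & $8/27$ & $5/18$\\ \hline
\end{tabular}
\end{center}

\medskip\noindent\emph{Step 4: conclusion.} The coordinates of $\Phi^\alpha(v)$ sum to
$v(\top)\geq0$. As $v(S\pi)\leq v(c_S)$, it remains to check the constraint at each
$c_S$. Put $W:=\sum_{i\in S}(G_i+P_i)$, which is in $\K_{k-1}$ by Steps 2 and 3. Then
\[
n\Big(\sum_{i\in S}\Phi_i^\alpha(v)-\alpha v(c_S)\Big)
=\big\langle(1-E_S)W,m\big\rangle+\big\langle E_S(W-a),m\big\rangle .
\]
We have $(1-E_S)W\in\K_k$. If $T\rho\leq c_S$, then $T\subseteq S$ and
\[
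W(T\rho)=s+tp_t-(s-t)q_t=s+(n-s)q_t .
\]
If $s>a$, then $b\leq n-2$, and $E_S(W-a)=(s-a)E_S+(n-s)E_SQ$ is in $\K_k$ by Step 3.
If $s\leq a$, then $s-a+(n-s)q_t=(n-a)(s-t)/(n-t)$ for $t\leq s$, whence
\[
E_S(W-a)=\sum_{T\subsetneq S}\frac{(n-a)(s-t)}{n-t}\,E_SZ_T .
\]
This is in $\K_k$ too, because $t<s\leq b$. The result follows from (\ref{eq:cone}).
\end{proof}

\begin{corollary}\label{cor:lin}
Linear values have the following properties on $k$-monotone capacities.
\begin{enumerate}
\item Some linear value belongs to the core of every $k$-monotone capacity if and
  only if $k\geq2^{n-1}$, and then the Myerson value does.
\item $\alpha_{n,2}=2/n$, and $3/n\leq\alpha_{n,n}<4/n$ for $n\geq5$.
\item Let $n\to\infty$, and let $\eta$ be the binary entropy function. If $\frac1n
  \log_2k\to\eta(\beta)$ with $0<\beta<1/2$, then $\alpha_{n,k}\to\beta$. If
  $k/2^n\to\gamma$ with $0<\gamma\leq1/2$, then $\alpha_{n,k}\to1/2+\gamma$.
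\end{enumerate}
\end{corollary}
\begin{proof}
(i) is the case $\alpha=1$. (ii) follows from $\kappa_n(2)=2$, $\kappa_n(3)=(n+5)/2$
and $\kappa_n(4)\geq n+3$. For (iii), fix $\alpha$. If $0<\alpha\leq1/2$, the usual
estimates of binomial coefficients give
$\kappa_n(n\alpha)=2^{(\eta(\alpha)+o(1))n}$. For any $0<\alpha\leq1$, the law of
large numbers gives $\kappa_n(n\alpha)/2^n\to(\alpha-1/2)^+$. Both claims follow, since
$\kappa_n$ is increasing.
\end{proof}

\begin{example}
For $n=4$, Propositions~\ref{prop:core} and~\ref{prop:lin} give the following best
guarantees on $k$-monotone capacities.
\begin{center}
\begin{tabular}{|r|ccccccc|}\hline
$k$ & 2 & 3 & 4 & 5 & 6 & 7 & 8\\ \hline
arbitrary vectors & $1/2$ & $3/4$ & 1 & 1 & 1 & 1 & 1\\
linear values & $1/2$ & $3/5$ & $7/10$ & $11/14$ & $6/7$ & $13/14$ & 1\\ \hline
\end{tabular}
\end{center}
\end{example}

\section{Concluding remarks}
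The two conclusions of Shapley's theorem, which both hold at order 2 on the Boolean
lattice, separate on the lattice of embedded subsets.
\begin{itemize}
\item The least order ensuring a nonempty core is $n$. No sign condition on
  externalities is required.
\item The least order ensuring that a linear value is in the core is $2^{n-1}$, for
  arbitrary games if $n\geq5$ and for capacities if $n\geq3$. The Myerson value
  attains it, so it is optimal among all linear values in this respect.
\item Both orders are smaller than the order $2^n-2$ at which $k$-monotonicity
  becomes $\infty$-monotonicity.
\item Below these thresholds, the best guarantee on capacities is exactly $k/n$ in
  general, and exactly $\alpha_{n,k}$ for linear values. Linearity costs nothing at
  order 2, but a factor of more than $n/4$ at order $n\geq5$.
\end{itemize}
Proposition~\ref{prop:meets} holds in every finite lattice, and may be useful for
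other games on nondistributive structures.

\begin{thebibliography}{99}

\bibitem{abfu17} T. Abe and Y. Funaki. The non-emptiness of the core of a partition
function form game. \emph{Int. J. of Game Theory}, 46:715--736, 2017.

\bibitem{alo21} J.~M. Alonso-Meijide, M. \'Alvarez-Mozos, M.~G. Fiestras-Janeiro, and
A. Jim\'enez-Losada. Marginality and convexity in partition function form games.
\emph{Math. Methods of Operations Research}, 94:99--121, 2021.

\bibitem{alo22} J.~M. Alonso-Meijide, M. \'Alvarez-Mozos, M.~G. Fiestras-Janeiro, and
A. Jim\'enez-Losada. On convexity in cooperative games with externalities.
\emph{Economic Theory}, 74:265--292, 2022.

\bibitem{bar00} J.-P. Barth\'elemy. Monotone functions on finite lattices: an ordinal
approach to capacities, belief and necessity functions. In \emph{Preferences and
Decisions under Incomplete Knowledge}, pages 195--208. Physica Verlag, 2000.

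\bibitem{bon63} O.~N. Bondareva. Some applications of linear programming methods to
the theory of cooperative games (in Russian). \emph{Problemy Kibernetiki},
10:119--139, 1963.

\bibitem{gra10} M. Grabisch. The lattice of embedded subsets. \emph{Discrete Applied
Mathematics}, 158:479--488, 2010. arXiv:1002.3814.

\bibitem{haf07} I.~E. Hafalir. Efficiency in coalition games with externalities.
\emph{Games and Economic Behavior}, 61:242--258, 2007.

\bibitem{mac11} M. Machida. Capacities on a finite lattice. arXiv:1105.1395, 2011.

\bibitem{mad49} W.~G. Madow. On the theory of systematic sampling, II. \emph{Annals of
Mathematical Statistics}, 20:333--354, 1949.

\bibitem{mye77} R.~B. Myerson. Values of games in partition function form. \emph{Int.
J. of Game Theory}, 6:23--31, 1977.

\bibitem{ros16} G. Rossi. The geometric lattice of embedded subsets. arXiv:1612.05814,
2016.

\bibitem{ros18} G. Rossi. Solutions of partition function-based TU games for
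cooperative communication networking. arXiv:1808.01563, 2018.

\bibitem{sha67} L.~S. Shapley. On balanced sets and cores. \emph{Naval Research
Logistics Quarterly}, 14:453--460, 1967.

\bibitem{sha71} L.~S. Shapley. Cores of convex games. \emph{Int. J. of Game Theory},
1:11--26, 1971.

\bibitem{shad90} H.~D. Sherali and W.~P. Adams. A hierarchy of relaxations between the
continuous and convex hull representations for zero-one programming problems.
\emph{SIAM J. on Discrete Mathematics}, 3:411--430, 1990.

\bibitem{thlu63} R.~M. Thrall and W.~F. Lucas. $n$-person games in partition function
form. \emph{Naval Research Logistics Quarterly}, 10:281--298, 1963.

\end{thebibliography}

\end{document}
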